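# Implicit Metropolis-Hastings without Detailed Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit Metropolis-Hastings algorithm corrects a black-box Markov proposal with a discriminator trained on samples. Its guarantee rests on a minorization condition and on an accurately learned, bounded density ratio. We give an algorithm that needs neither. It uses a discriminator of one argument, a convex loss, and an acceptance probability that decays harmonically. For any target and any proposal of directed conductance $\phi$, it reaches error $\varepsilon$ on every bounded test with $O(1/(\phi^2\varepsilon))$ proposals, once the excess loss is $O(\phi^2\varepsilon^2)$. We prove matching lower bounds for both rates. Conductance is also necessary, so the algorithm matches, up to squaring the cost, every sampler whose calls to the proposal are covered by the training inputs. The discriminator need not be close to optimal: a failed test yields either an explicit decrease of the loss or an explicit bottleneck of the proposal.

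## 1 Introduction

A trained generative model can be improved by rejecting some of its samples. When the model and the target are known only through samples, the rejection rule has to be learned. Azadi et al. (2019) and Turner et al. (2019) use a discriminator for this purpose when the proposals are independent. Neklyudov, Egorov and Vetrov (2019) extend the method to Markov proposals and bound the error of the stationary distribution by the discriminator loss.

Their result leaves two questions open. First, which proposals can be corrected? The bound requires a minorization constant, which is typically exponentially small in the dimension for local proposals. The algorithm also aims at detailed balance, which forbids every move that the proposal cannot undo. This excludes, for instance, an autoregressive model acting on a sliding window. Second, what does a realistic discriminator guarantee? The bound measures the distance to the best of all functions. This distance cannot be observed, and need not be small for a given network.

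This paper answers both questions by replacing density-ratio estimation with a loss whose derivative is the acceptance probability. The gradient of such a loss is exactly the failure of the target to be stationary. Stationarity is not enough, since rejecting everything achieves it. The main point is that, for one particular acceptance rule, a trained discriminator cannot block a route that the proposal offers.

The contributions are the following.

- We bound the error of the learned chain by its loss and the directed conductance of the unfiltered proposal. No densities, reversibility or minorization are assumed (Section 3.3).
- We show that for each test it suffices for the discriminator to be optimal in three explicit directions (Section 3.4).
- We show that the conductance condition is necessary, and that the algorithm competes with samplers that have memory, backtracking and full knowledge of the target (Section 3.5).
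- We prove that detailed balance can freeze the chain, that the Metropolis rule can slow it down exponentially, and that our rates for tests are tight (Section 4).

## 2 Background

### 2.1 The implicit Metropolis-Hastings algorithm

Let $p$ be a target distribution on a measurable space $\mathcal X$, and let $q(\cdot\mid x)$ be a proposal kernel. A *filter* is a function $a(x,y)\in[0,1]$, the probability of accepting a move from $x$ to $y$. Writing $\nabla g=g(y)-g(x)$, the filtered chain has the transition operator

$$Tg(x)=g(x)+\int q(dy\mid x)\,a(x,y)\,\nabla g .$$

All functions are measurable, $p(g)=\int g\,dp$, and $t_\pm=\max\{\pm t,0\}$.

Neklyudov et al. (2019) take $a=\min\{1,d(y,x)/d(x,y)\}$ for a discriminator $d$ with values in $[\beta,1]$. If $q$ has minorization constant $\varepsilon_0$, they bound the squared total variation error of the stationary distribution by $O(\varepsilon_0^{-2}\beta^{-3})$ times their excess loss. This bound can vanish only if the Metropolis-Hastings ratio lies in $[\beta,1/\beta]$. In their experiments with Markov proposals, the filter has the form $\min\{1,e^{\nabla f}\}$ for a network $f$.

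### 2.2 Global balance and conductance

Conductance bounds (Sinclair and Jerrum, 1989; Lovász and Simonovits, 1993) concern chains that already preserve the target. The closest result for an unbalanced kernel is due to Lau, Tung and Wang (2023). Given a finite directed graph of conductance $\phi$, they solve a semidefinite program over its edges and obtain an Eulerian subgraph with spectral gap $\Omega(\phi^2/\log(1/\phi))$. This requires the whole graph. We borrow their idea of thresholding the sum and the difference of a test function and a potential.

Balancing a matrix by minimizing a convex function of vertex potentials goes back to Osborne (1960). Our loss is dual to a logarithmic utility of the acceptance probabilities, as in proportional fairness (Kelly et al., 1998). Non-reversible Metropolis-Hastings (Bierkens, 2016) and the learned stopping rules of Korolev et al. (2026) use explicit densities. Koehler, Lee and Vuong (2024) analyze learned chains started from data by comparison with an ideal reversible chain. Our proofs use no ideal chain.

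## 3 The Balanced Implicit Algorithm

The discriminator is a bounded function $f:\mathcal X\to\mathbb R$. For a parameter $b\in[0,1/2]$, define

$$A(t)=\Big(\frac1{1+t_-}-b\Big)_+,\qquad \psi(t)=\int_0^tA(s)\,ds .$$

The function $\psi$ is convex and 1-Lipschitz. For $b=0$ it equals $t_+-\log(1+t_-)$. The only purpose of taking $b>0$ is the lower bound $\psi\ge-\log(1/b)$. The filter and the loss are

$$a(x,y)=A(\nabla f),\qquad L(f)=\mathbb E\,\psi(\nabla f). \tag{1}$$

Here and below, $\mathbb E$ without a subscript averages over a training input $x\sim\nu$ and a proposal $y\sim q(\cdot\mid x)$.

The basic case is $\nu=p$, where we train on the data. For Section 3.5 we allow $dp=w\,d\nu$, with a known weight $w$ that is bounded above and away from zero. In the basic case $w\equiv1$.

> **Algorithm 1.** The balanced implicit algorithm
>
> **Input:** a data point $x_0\sim p$, proposal $q$, discriminator $f$, horizon $n\ge1$.
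>
> Set $x\gets x_0$ and repeat:
> - with probability $w(x)/(n+w(x))$, output $x$ and reset $x\gets x_0$;
> - otherwise draw $y\sim q(\cdot\mid x)$, and set $x\gets y$ with probability $A(f(y)-f(x))$.

Given the seed $x_0$, the outputs are independent with a common law $r(\cdot\mid x_0)$. Each costs at most $n/\inf w$ proposals on average. In the basic case, $r(\cdot\mid x_0)$ is also the unique stationary distribution of the chain with resets.

A *test* is a function $h:\mathcal X\to[0,1]$. Let $u(x)=\int h\,dr(\cdot\mid x)$. Conditioning on the first step gives

$$n\,(Tu-u)=w\,(u-h). \tag{2}$$

We measure the error by

$$\operatorname{err}(h)=\mathbb E_{x_0\sim p}\,|u(x_0)-p(h)| .$$

The absolute value is inside the expectation. A small error therefore means that the outputs have both the right distribution and little dependence on the seed.

Let $F(S)=\mathbb P(x\in S,\ y\notin S)$ be the flow of unfiltered proposals out of $S$. For $\phi\in(0,1]$ and $\sigma\ge0$, we call $S$ a *$(\phi,\sigma)$-bottleneck* if

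$$F(S)<\phi\,\big(p(S)p(S^c)-\sigma\big).$$

If there is no such set, we say that $q$ has *conductance $(\phi,\sigma)$*. The slack $\sigma$ discards sets of small mass. Since $q$ need not preserve $\nu$, the flows $F(S)$ and $F(S^c)$ can differ greatly.

We bound the error in three steps.

### 3.1 The loss controls the imbalance

For a bounded function $g$, define its imbalance and its energy by

$$\delta(g)=\mathbb E[a\nabla g]=\int(Tg-g)\,d\nu,\qquad \mathcal E(g)=\mathbb E\big[(a+b)(\nabla g)^2\big].$$

**Proposition 1.** *Let $V$ be a linear space of bounded functions that contains $f$. Suppose that $L(f)\le\inf_VL+\Gamma$. Then*

$$|\delta(g)|\le\sqrt{2\Gamma\,\mathcal E(g)}\quad\text{for all }g\in V,\qquad\quad \mathbb E(\nabla f)_+\le\frac{2(\Gamma+\log2)}{1-b}.$$

The proof is in Appendix A. Write $\Delta=L(f)-\inf L$ for the excess loss over all bounded functions. Applied to indicators in the basic case, the proposition gives $\|pT-p\|_{TV}\le\sqrt{2\Delta}$. In particular, a minimizer of the loss makes the target exactly invariant, whatever the proposal is.

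### 3.2 Filtering preserves connectivity

The second inequality of Proposition 1 says that $f$ rises little on average along proposed moves. For the harmonic rule, this alone transfers conductance from the proposal to the filtered chain.

**Proposition 2.** *Suppose that $\mathbb E(\nabla f)_+\le3$. Let $g$ be bounded, and suppose that no set $\{\theta f\pm g\le t\}$, with $\theta\ge0$ and $t\in\mathbb R$, is a $(\phi,\sigma)$-bottleneck. Then, for independent $x,x'\sim p$,*

$$\mathbb E_{x,x'}\min\{1,|g(x)-g(x')|\}\le\frac{8\sqrt{\mathcal E(g)}}{\phi}+16\sigma .$$

The proof is in Appendix B. Thus a function that changes little along accepted moves is nearly constant on the data. The proposition does not require the filtered chain to preserve $p$.

### 3.3 The error bound

By (2), the function $u$ has small energy. Proposition 2 then makes it nearly constant, and Proposition 1 identifies the constant as $p(h)$. This argument uses the optimality of $f$ only through

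$$\Gamma_h=L(f)-\inf\{L(g):g\in\operatorname{span}(f,u,u^2)\}\ \le\ \Delta .$$

**Theorem 1.** *Let $q$ have conductance $(\phi,\sigma)$. For every discriminator $f$, horizon $n\ge1$ and test $h$,*

$$\operatorname{err}(h)\le\frac{256}{\phi^2n}+13\,n\,(\Gamma_h+b)+64\,\sigma . \tag{3}$$

*The conductance condition is needed only for the sets $\{\theta f\pm u\le t\}$.*

The proof is in Appendix C. If $0<\Delta+b\le1$, the choice $n=4/(\phi\sqrt{\Delta+b})$ gives

$$\sup_h\operatorname{err}(h)\le\frac{116\sqrt{\Delta+b}}{\phi}+64\sigma . \tag{4}$$

These bounds do not depend on the dimension. If the seed is drawn from a distribution $\mu\le Mp$, the output law is within $M\sup_h\operatorname{err}(h)$ of $p$ in total variation.

Total variation from a single seed is a stronger requirement, because the test may then depend on the seed. It holds for every finite representation of the output.

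**Theorem 2.** *Let $q$ have conductance $(\phi,\sigma)$. Let $\pi:\mathcal X\to\{1,\dots,k\}$ be any map, with $k\ge2$, and let $\pi_\#$ denote the image of a distribution under $\pi$. Then*

$$\mathbb E_{x_0\sim p}\big\|\pi_\#r(\cdot\mid x_0)-\pi_\#p\big\|_{TV}\le45\sqrt{\frac{\log k}{\phi^2n}}+13\,n\,(\Delta+b)+112\,\sigma .$$

The proof is in Appendix D. For digital images or text, $\pi$ is the identity and $\log k$ is proportional to the number of pixels or tokens.

The setting of Section 2.1, with the ratio in $[\beta,1/\beta]$, is a special case. There the exact Metropolis-Hastings kernel preserves $p$ and dominates $\beta\varepsilon_0\mu$ for some distribution $\mu$. Its flows into and out of $S$ are equal, so

$$F(S)\ge\beta\varepsilon_0\max\{p(S)\mu(S^c),\,p(S^c)\mu(S)\}\ge\beta\varepsilon_0\,p(S)p(S^c).$$

Hence $q$ has conductance $(\beta\varepsilon_0,0)$.

The resets cannot be omitted. Let $q(\cdot\mid x)=p=(1-\gamma,\gamma)$ on two points, let $b>0$, and take $f=(0,1/b)$. Jensen's inequality gives $\inf L=0$, so $\Delta\le\gamma/b$, which vanishes as $\gamma\to0$. Yet the rare point is absorbing for $T$.

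### 3.4 The non-optimal discriminator

The quantity $\Gamma_h$ involves three real coefficients and functions that can be evaluated by simulation. The sets in Theorem 1 are explicit as well. This gives a statement with no assumption on $p$, $q$ or $f$.

**Corollary 1.** *Fix $\varepsilon,\phi\in(0,1]$, and set $n=1024/(\phi^2\varepsilon)$, $b=\varepsilon/(52n)$ and $\sigma=\varepsilon/256$. For every discriminator $f$ and test $h$, at least one of the following holds:*

1. *$\operatorname{err}(h)\le\varepsilon$;*
2. *some $f'\in\operatorname{span}(f,u,u^2)$ satisfies $L(f')<L(f)-b$;*
3. *some set $\{\theta f\pm u\le t\}$ is a $(\phi,\sigma)$-bottleneck.*

Indeed, if the last two alternatives fail, then (3) applies with $\Gamma_h\le b$, and its right side is at most $\varepsilon$.

Now fix any family of tests. Start from $f=0$, and replace $f$ by $f'$ whenever a test gives the second alternative. Since $L(0)=0$ and $L\ge-\log(1/b)$, there are at most

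$$b^{-1}\log(1/b)=\tilde O(\phi^{-2}\varepsilon^{-2})$$

replacements. At the end, either the sampler passes every test in the family, or we hold an explicit bottleneck. This is an analogue, for Markov proposals, of the dense model and regularity theorems (Reingold et al., 2008; Trevisan et al., 2009).

### 3.5 Relation to other samplers

A bottleneck obstructs much more than Algorithm 1. A *selection sampler* receives a seed $x_0\sim p$, repeatedly calls $q$ at points it has already seen, and finally outputs a point it has seen. It may know $p$ and $q$ and use unlimited memory and computation. Its *error* is $\sup_h\operatorname{err}(h)$, computed from its own output law.

We say that it has *load $\tau$ with respect to a distribution $\rho$* if, for every set $B$, the expected number of calls at points of $B$ is at most $\tau\rho(B)$. For example, $\tau$ steps of a $p$-invariant filter have load $\tau$ with respect to $p$. Any sampler that makes $\tau$ calls on average has load $\tau$ with respect to the distribution of its own queries.

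**Proposition 3.** *If a selection sampler has error at most $\varepsilon$ and load $\tau\ge1$ with respect to $\rho$, then for every set $S$,*

$$\mathbb P_{x\sim\rho,\ y\sim q(\cdot\mid x)}(x\in S,\ y\notin S)\ge\tau^{-1}\big(p(S)p(S^c)-\varepsilon\big).$$

So conductance is necessary. Together with Theorem 1, this gives the following comparison.

**Theorem 3.** *Let $\tau\ge1$ and $0<\varepsilon\le1/2$. Suppose that some selection sampler has error at most $\varepsilon$ and load $\tau$ with respect to $\rho$.*

1. *If $\rho=p$, then Algorithm 1 with $n=\tau^2/\varepsilon$ has error $O(\varepsilon)$ whenever $\Delta+b\le\varepsilon^2/\tau^2$.*
2. *For general $\rho$, the same holds for Algorithm 1 run on two copies of $\mathcal X$ and trained on samples from $p$ and $\rho$. It makes at most $\tau^2/\varepsilon^2$ calls per output on average.*

*The implied constants are universal.*

Both proofs are in Appendix E. The learner never sees the decisions of the competing sampler. It needs only training inputs that cover that sampler's queries.

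## 4 Examples

We now show that each feature of the result is needed. All examples use $\nu=p$, and the proofs are in Appendix F.

### 4.1 Detailed balance

Let $p$ be uniform on $\{0,1\}^d$. The proposal drops the first bit and appends a new one. The new bit equals 1 with a probability in $[1/4,3/4]$ that may depend arbitrarily on the current window.

**Proposition 4.** *This proposal has conductance $(1/(2d),0)$. Every filter that satisfies detailed balance with respect to $p$ is unable to move from all but at most four states.*

Thus Algorithm 1 needs $O(d^2/\varepsilon)$ proposals on a problem where exact Metropolis-Hastings almost never leaves its seed.

### 4.2 The acceptance rule

Any continuous nondecreasing rule has a convex loss of the form (1) whose minimizers preserve $p$. Fast mixing, however, depends on the tail of the rule.

**Proposition 5.** *Let $B:\mathbb R\to[0,1]$ be nondecreasing, and let $s_0>0$ satisfy $B(-s_0)>B(s_0)/2$. For every $m\ge1$ there are $p$ and $q$ with conductance $(\phi,0)$, where $\phi=1/(2m+2)$, that have the following property. If the filter $B(\nabla f)$ preserves $p$, and Algorithm 1 with this filter has error at most $1/8$, then*

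$$n\ge\frac{1}{2\phi\,B(-ms_0/2)} .$$

For the Metropolis rule $\min\{1,e^t\}$ and the Barker rule $e^t/(1+e^t)$, this is exponential in $1/\phi$. A guarantee $n=O(\phi^{-2})$ forces $B(-s)=\Omega(1/s)$, which is the tail in (1) with $b=0$.

### 4.3 The rates

Let $m$ be even and $\phi=1/(2m)$. Let $q$ be the simple random walk on $\{1,\dots,m\}$, which holds with probability $1/2$ at the endpoints. For $0\le\theta\le1/m$, let $p_\theta(i)\propto(1+\theta)^i$.

**Proposition 6.** *For each target $p_\theta$, the proposal has conductance $(\phi,0)$, and $f=0$ has excess loss at most $\theta^2$. Moreover:*

1. *Any procedure that sees only $q$, the discriminator $f=0$ and the seed has error at least $\theta/(110\phi)$ for one of the targets $p_0$ and $p_\theta$.*
2. *For the target $p_0$, Algorithm 1 with any $p_0$-invariant filter has error at least $1/(8+256\phi^2n)$. A selection sampler achieves error zero with load $1/\phi$ with respect to $p_0$.*

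The first part matches the term $\sqrt\Delta/\phi$ in (4). The second matches the term $1/(\phi^2n)$ in (3). It also shows that no invariant filter avoids the square in Theorem 3.

## 5 Conclusion

Directed conductance determines whether an implicit Markov proposal can be corrected on the inputs seen in training. When it can, one convex loss learns a correction, at a cost at most quadratic in that of any selection sampler covered by those inputs. For an imperfect discriminator, every failed test leads to a lower loss or to a certificate that the proposal is at fault.

Our bounds concern the population loss. They do not control the size of a network that attains a small loss, and each replacement in Section 3.4 makes the discriminator more expensive to evaluate. We also do not know whether the dependence on $n$ in Theorem 2 is optimal.

## A Proof of Proposition 1

We have $A(t)+b=\max\{b,1/(1+t_-)\}\in(0,1]$, and the reciprocal of this function is 1-Lipschitz. Hence

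$$|A(t')-A(t)|\le(A(t)+b)(A(t')+b)\,|t'-t|\le(A(t)+b)\,|t'-t| .$$

Integration gives $\psi(t+s)\le\psi(t)+A(t)s+(A(t)+b)s^2/2$. For $g\in V$ and $\theta\in\mathbb R$, it follows that

$$-\Gamma\le L(f+\theta g)-L(f)\le\theta\,\delta(g)+\tfrac12\theta^2\mathcal E(g).$$

Since this holds for all $\theta$, we get $\delta(g)^2\le2\Gamma\mathcal E(g)$.

For $t\ge0$ we have $\psi(t)-\psi(t/2)=(1-b)t/2$. For $t<0$ we have

$$\psi(t)-\psi(t/2)\ge-\int_{|t|/2}^{|t|}\frac{ds}{1+s}\ge-\log2 .$$

Since $f/2\in V$,

$$\Gamma\ge L(f)-L(f/2)\ge\tfrac{1-b}2\,\mathbb E(\nabla f)_+-\log 2. \qquad\blacksquare$$

## B Proof of Proposition 2

Set $\theta=\sqrt{\mathcal E(g)}/4$ and $G_\pm=\theta f\pm g$. We first show that

$$\mathbb E(\nabla G_\pm)_+\le2\sqrt{\mathcal E(g)} . \tag{5}$$

If $\mathcal E(g)=0$, then $\theta=0$ and $\nabla g=0$ almost surely, so (5) holds. Otherwise put $s=(\nabla f)_-$. The AM-GM inequality and the bound $1/(1+s)\le a+b$ give

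$$|\nabla g|\le\theta(1+s)+\frac{(a+b)(\nabla g)^2}{4\theta}.$$

Add $\theta\nabla f=\theta(\nabla f)_+-\theta s$. The terms in $s$ cancel, which is where the harmonic rule is used. The resulting upper bound is nonnegative, so

$$(\nabla G_\pm)_+\le\theta+\theta(\nabla f)_++\frac{(a+b)(\nabla g)^2}{4\theta}.$$

Its expectation is at most $4\theta+\mathcal E(g)/(4\theta)=2\sqrt{\mathcal E(g)}$. This proves (5).

Let $G$ be either of $G_\pm$. Let $c$ be a median of $G$ under $p$, and put $P(t)=p(G\le t)$. Then $P(1-P)\ge P/2$ for $t<c$, and $P(1-P)\ge(1-P)/2$ for $t\ge c$. The sets $\{G\le t\}$ are not bottlenecks, so

$$\mathbb E(\nabla G)_+=\int_{\mathbb R}F(\{G\le t\})\,dt\ge\phi\int_{c-2}^{c+2}\big(P(1-P)-\sigma\big)dt\ge\phi\Big(\tfrac12\,\mathbb E_p\min\{2,|G-c|\}-4\sigma\Big).$$

By the triangle inequality and (5),

$$\mathbb E_{x,x'}\min\{2,|G(x)-G(x')|\}\le2\,\mathbb E_p\min\{2,|G-c|\}\le\frac{8\sqrt{\mathcal E(g)}}\phi+16\sigma .$$

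Finally, $2g=G_+-G_-$ implies

$$2\min\{1,|g(x)-g(x')|\}\le\sum_\pm\min\{2,|G_\pm(x)-G_\pm(x')|\}.$$

Taking expectations completes the proof. $\blacksquare$

## C Proof of Theorem 1

Write $\Gamma=\Gamma_h$ and $\eta=\Gamma+b$. We may assume $n\eta\le1/13$, since otherwise (3) is trivial. The loss ignores additive constants, so Proposition 1 applies with $V=\operatorname{span}(1,f,u,u^2)$. As $\eta\le1/13$, it gives $\mathbb E(\nabla f)_+\le3$.

**An energy inequality.** Let $g$ satisfy $|g|\le1$, $|\nabla g|\le1$ and $g^2\in V$. The identity $(\nabla g)^2=\nabla(g^2)-2g(x)\nabla g$ gives

$$\mathcal E(g)\le b+\delta(g^2)-2\int g\,(Tg-g)\,d\nu .$$

Since $\mathcal E(g^2)\le4\mathcal E(g)$, Proposition 1 gives $\delta(g^2)\le\sqrt{8\Gamma\mathcal E(g)}\le\mathcal E(g)/2+4\Gamma$. Therefore

$$\mathcal E(g)\le8\eta-4\int g\,(Tg-g)\,d\nu . \tag{6}$$

**Dependence on the seed.** Take $g=u-p(u)$ and $D=\mathbb E_p|g|$. By (2) and $p(g)=0$,

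$$-n\int g\,(Tg-g)\,d\nu=\mathbb E_p[g\,(h-u)]=\mathbb E_p\big[g\,(h-\tfrac12)\big]-\mathbb E_p[g^2]\le D/2 .$$

So (6) yields

$$n\,\mathcal E(u)\le2D+8n\eta . \tag{7}$$

Jensen's inequality gives $D\le\mathbb E_{x,x'}|u(x)-u(x')|$. Since $u$ takes values in $[0,1]$, Proposition 2, AM-GM and (7) give

$$D\le\frac{8\sqrt{\mathcal E(u)}}\phi+16\sigma\le\frac{n\,\mathcal E(u)}4+\frac{64}{\phi^2n}+16\sigma\le\frac D2+2n\eta+\frac{64}{\phi^2n}+16\sigma .$$

Hence $D\le128/(\phi^2n)+4n\eta+32\sigma$.

**Bias.** Integrating (2) against $\nu$ gives $p(u)-p(h)=n\,\delta(u)$. By Proposition 1 and (7),

$$|p(u)-p(h)|\le n\sqrt{2\Gamma\mathcal E(u)}\le n\Gamma+\tfrac12n\,\mathcal E(u)\le D+5n\eta .$$

Thus $\operatorname{err}(h)\le2D+5n\eta$, and (3) follows. $\blacksquare$

## D Proof of Theorem 2

We control the change of the output law along one step by an entropy difference. This use of entropy is familiar from the study of random walks; see Benjamini et al. (2015).

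Put $\eta=\Delta+b$ and $\kappa=\sqrt{\log k/(\phi^2n)}$. We may assume $n\eta\le1/13$ and $\kappa\le1/45$. Proposition 1 and inequality (6) hold with $\Gamma=\Delta$ and with $V$ the space of all bounded functions. In particular, $\mathbb E(\nabla f)_+\le3$.

Let $U(x)=\pi_\#r(\cdot\mid x)$, a probability vector with coordinates $U_z(x)$. Let $H(x)$ be its Shannon entropy, and put $W=1-H/\log k\in[0,1]$.

**Entropy along one step.** Equation (2) for the test $\mathbf 1\{\pi=z\}$ gives $TU_z\le(1+w/n)U_z$. In particular, if $U_z(x)=0$, then $U_z(y)=0$ for $T(x,\cdot)$-almost every $y$, and we omit such coordinates below. Define $K(x)=\int T(x,dy)\,\mathrm{KL}(U(y)\,\|\,U(x))$. Then

$$0\le K=-TH+\sum_z(TU_z)\log\frac1{U_z}\le-TH+\Big(1+\frac wn\Big)H\le\Big(TW-W+\frac wn\Big)\log k . \tag{8}$$

It follows that $TW-W\ge-w/n$. Since $\int w\,d\nu=1$, inequality (6) gives $\mathcal E(W)\le8\eta+4/n\le5/n$. Proposition 1 then gives $\delta(W)\le\sqrt{10\Delta/n}\le1/n$. Integrating (8) against $\nu$, we obtain

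$$\mathbb E\big[a\,\mathrm{KL}(U(y)\,\|\,U(x))\big]=\int K\,d\nu\le\frac{2\log k}n .$$

Let $v(x)=(\sqrt{U_z(x)})_{z\le k}$. We use the standard inequalities

$$\|U(y)-U(x)\|_{TV}\le\|\nabla v\|_2,\qquad\|\nabla v\|_2^2\le\min\{2,\ \mathrm{KL}(U(y)\,\|\,U(x))\}.$$

Together with $2b\le2/(13n)\le\log k/(4n)$, the second one gives

$$\sum_z\mathcal E(v_z)\le\frac{2\log k}n+2b\le\frac{9\log k}{4n}. \tag{9}$$

**Random projection.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$, and put $g_\xi=\langle\xi,v\rangle$. Then $\mathbb E_\xi\,\mathcal E(g_\xi)=\sum_z\mathcal E(v_z)$. Also, for every vector $\zeta$ with $\|\zeta\|_2\le\sqrt2$,

$$\mathbb E_\xi\min\{1,|\langle\xi,\zeta\rangle|\}\ge\frac{\|\zeta\|_2}{\sqrt2}\,\mathbb P\big(|\xi_1|\ge1/\sqrt2\big)\ge\frac{\|\zeta\|_2}3 .$$

Apply Proposition 2 to $g_\xi$ and average over $\xi$. By Jensen's inequality and (9),

$$\mathbb E_{x,x'}\|U(x)-U(x')\|_{TV}\le\mathbb E_{x,x'}\|v(x)-v(x')\|_2\le3\,(12\kappa+16\sigma).$$

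With $\bar U=\mathbb E_pU$, convexity gives $\mathbb E_p\|U-\bar U\|_{TV}\le36\kappa+48\sigma$.

**Bias.** Theorem 1, applied to the indicators of the sets $\pi^{-1}(B)$, gives

$$\|\bar U-\pi_\#p\|_{TV}\le\frac{256\,\kappa^2}{\log k}+13n\eta+64\sigma\le9\kappa+13n\eta+64\sigma .$$

Adding the last two bounds proves the theorem. $\blacksquare$

## E Proofs of Proposition 3 and Theorem 3

**Proposition 3.** Let $Z$ be the output. The test $h=\mathbf 1_{S^c}$ shows that

$$\mathbb P(x_0\in S,\ Z\notin S)\ge p(S)p(S^c)-\varepsilon .$$

On this event, the first point seen outside $S$ was returned by a call made inside $S$. The expected number of calls from $S$ that land outside $S$ is at most $\tau\int_Sq(S^c\mid x)\,\rho(dx)$. Markov's inequality gives the claim. $\blacksquare$

**Theorem 3.** If $\rho=p$, Proposition 3 gives conductance $(1/\tau,\varepsilon)$. The right side of (3) is then at most $333\varepsilon$.

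For general $\rho$, work on $\mathcal X\times\{0,1\}$. Put $\bar\rho=(\rho+p)/2$, and take the training distribution and the target to be

$$\nu=\tfrac12\,\bar\rho\otimes\delta_0+\tfrac12\,p\otimes\delta_1,\qquad\tilde p=\varepsilon\,\bar\rho\otimes\delta_0+(1-\varepsilon)\,p\otimes\delta_1,$$

where $\delta_0$ and $\delta_1$ are point masses. The weight $w=d\tilde p/d\nu$ is known: it equals $2\varepsilon$ on copy 0 and $2(1-\varepsilon)$ on copy 1.

From $(x,1)$ we propose $(x,0)$. From $(x,0)$ we propose, with equal probability, either $(x,1)$ or $(y,0)$ with $y\sim q(\cdot\mid x)$.

Let $S$ have sections $S_0$ and $S_1$ in the two copies. By Proposition 3,

$$F(S)\ge\frac{p(S_0)p(S_0^c)-\varepsilon}{8\tau}+\frac{p(S_0\setminus S_1)}8+\frac{p(S_1\setminus S_0)}2 .$$

The function $t(1-t)$ is 1-Lipschitz on $[0,1]$, and $|\tilde p(S)-p(S_1)|\le\varepsilon$. Since $\tau\ge1$,

$$F(S)\ge\frac{p(S_1)p(S_1^c)-\varepsilon}{8\tau}\ge\frac{\tilde p(S)\tilde p(S^c)-2\varepsilon}{8\tau}.$$

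So the new proposal has conductance $(1/(8\tau),2\varepsilon)$. Theorem 1 with $n=\tau^2/\varepsilon$ gives error $O(\varepsilon)$ for the target $\tilde p$.

We seed the algorithm at $(x_0,1)$ with $x_0\sim p$. This at most doubles the error, because $p\otimes\delta_1\le2\tilde p$. We then drop the label from the output. This adds at most $\varepsilon$, because the $\mathcal X$-marginal of $\tilde p$ is within $\varepsilon$ of $p$. The expected number of calls is at most $n/\inf w=\tau^2/(2\varepsilon^2)$. $\blacksquare$

## F Proofs for the examples

### F.1 Proof of Proposition 4

Let $F_0$ be the flow of the proposal that appends a fair bit. That chain preserves $p$, and after $d$ steps it is independent of its start. A union bound over the steps gives $p(S)p(S^c)\le d\,F_0(S)\le2d\,F(S)$.

Under detailed balance, a move from $x$ to $y\ne x$ can be accepted only if the reverse move can be proposed. Then $x_i=y_{i+1}=x_{i+2}$ for all $i\le d-2$. At most four strings $x$ have this property. $\blacksquare$

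### F.2 Proof of Proposition 5

The states are $0,\dots,m$, each of mass $\phi$, and a state $z$ of mass $1/2$. The proposal probabilities are:

- $1/4$ for each of the moves $0\to1\to\dots\to m\to z$;
- $\phi/2$ for the move $z\to0$;
- $1/2$ for each move $i+1\to i$, where $0\le i<m$.

Otherwise the proposal stays in place. Every edge of the cycle $0\to\dots\to m\to z\to0$ carries flow $\phi/4$, and every nonempty proper set is left by one of these edges. So the conductance is $(\phi,0)$.

Suppose that $B(\nabla f)$ preserves $p$, and put $t_i=f(i+1)-f(i)$. Balance of the set $\{0,\dots,i\}$ gives $B(t_i)\ge2B(-t_i)$. If $t_i\le s_0$, then $2B(-t_i)\ge2B(-s_0)>B(s_0)\ge B(t_i)$, a contradiction. Hence $f(m)-f(0)>ms_0$.

Balance at $z$ gives $B(f(z)-f(m))=B(f(0)-f(z))$. The two arguments sum to less than $-ms_0$, so the common value is at most $\gamma=B(-ms_0/2)$.

A run seeded at $z$ makes $n$ proposals on average, so it leaves $z$ with probability at most $n\phi\gamma/2$. Therefore

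$$\operatorname{err}(\mathbf 1_{\{z\}})\ge\tfrac12\big(\tfrac12-\tfrac12n\phi\gamma\big).$$

An error of at most $1/8$ forces $n\phi\gamma\ge1/2$. $\blacksquare$

### F.3 Proof of Proposition 6

Since $(1+\theta)^m\le e$, every state has mass at least $1/(em)$. Every nonempty proper set therefore has $F(S)\ge1/(2em)\ge\phi/4$. This gives conductance $(\phi,0)$.

For any $f$, put $t=f(i+1)-f(i)$. The edge $\{i,i+1\}$ contributes

$$\tfrac12\,p_\theta(i)\,\big[\psi(t)+(1+\theta)\psi(-t)\big]$$

to the loss. For $t\le0$ the bracket is nonnegative, because convexity gives $\psi(s)\ge(1-b)s$ for all $s$. For $t\ge0$, the inequality $A(-s)\le(1-b)/(1+s)$ for $s\ge0$ shows that the bracket is at least

$$(1-b)\big(t-(1+\theta)\log(1+t)\big)\ge(1-b)\big(\theta-(1+\theta)\log(1+\theta)\big)\ge-\theta^2 .$$

Thus $\inf L\ge-\theta^2$, while $L(0)=0$.

**Part 1.** Let $h$ be the indicator of $\{i>m/2\}$. Then $p_\theta(h)=s/(1+s)$ with $s=(1+\theta)^{m/2}\ge1+\theta m/2$. Since $\theta m\le1$, this gives $p_\theta(h)-p_0(h)\ge\theta m/10$.

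The procedure has the same function $u$ under both targets. By the triangle inequality, its two errors sum to at least

$$\sum_i\min\{p_0(i),p_\theta(i)\}\cdot\frac{\theta m}{10}\ge\frac{\theta m}{10e}.$$

One of them is therefore at least $\theta/(40e\phi)\ge\theta/(110\phi)$.

**Part 2.** On a path, an invariant filter balances each edge separately, so $T$ is self-adjoint in $L^2(p_0)$. Take $h(i)=(i-\frac12)/m$ and $g=h-\frac12$. Then

$$\|g\|^2=\frac{m^2-1}{12m^2}\ge\frac1{16},\qquad\langle g,(I-T)g\rangle=\tfrac12\,\mathbb E[a(\nabla g)^2]\le\frac1{2m^2}=2\phi^2 .$$

By (2), $u-\frac12=(I+n(I-T))^{-1}g$. Apply Jensen's inequality to the function $\lambda\mapsto1/(1+n\lambda)$ and the spectral measure of $g$. Since $|g|\le1/2$,

$$\tfrac12\operatorname{err}(h)\ge\big\langle g,u-\tfrac12\big\rangle\ge\frac{\|g\|^2}{1+2\phi^2n/\|g\|^2}\ge\frac{1}{16\,(1+32\phi^2n)} .$$

This is the stated lower bound.

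Finally, a selection sampler can draw a uniform destination and walk to it. At each state on the way, it calls $q$ until it obtains the next state. It makes at most two calls per state on average, so its load is $2m=1/\phi$. Its output is uniform and independent of the seed. $\blacksquare$
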